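# Design-Free Minimax Rates for Additive Models with Many Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an unfavourable design can raise the in-sample prediction risk of an additive model with many components. Consider fixed-design regression with $n$ observations, standard Gaussian noise, and $s$ pairwise interactions from the unit $\alpha$-Hölder ball, placed on any given graph. Up to constants depending on $\alpha$, and truncation at one, the minimax risk under the worst design is

$$
s\,n^{-\frac{\alpha}{\alpha+1}}\ \ (\alpha>1),\qquad s\sqrt{\log(es)/n}\ \ (\alpha=1),\qquad s^{\frac{2}{\alpha+1}}n^{-\frac{\alpha}{\alpha+1}}\ \ (\alpha<1).
$$

The logarithm at $\alpha=1$ is absent both for orthogonal components and for components acting on identical covariates. It is produced by independent uniform design points, each replicated a suitable number of times. We extend the result to interactions of any fixed order and to unequal radii of size at least $n^{-1/2}$. For components on disjoint sets of covariates, we also find the rate at every level of replication. Finally, we remove the bounded-sparsity assumption from the oracle inequality of Ibrahim, Radchenko, Ben-David and Mazumder. With $p\ge4$ covariates, their $\ell_0$-penalized estimator attains the rate $s(n^{-2/3}+\log(p)/n)$ for $s$ components of bounded roughness, on every design. This rate cannot be improved when it is at most one and $s\le\sqrt p$.

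## 1. Introduction

Covariates in survey data are often nearly functions of one another, so prediction guarantees that assume nothing about the design are valuable. Ibrahim et al. (2021) give such a guarantee for the $\ell_0$-penalized additive model with pairwise interactions that they fit to US Census response rates. Their bound is of order $n^{-2/3}+\log(ep)/n$ for every fixed design. The analysis treats the number of components as a universal constant, while the fitted models contain more than two hundred.

This paper asks how a design-free bound must grow with the number $s$ of components. Errors in different components may add coherently. The direct remedy is to cover each component to accuracy $\varepsilon/s$, which leads to the rate $s^{4/3}n^{-2/3}$. Results for independent covariates suggest $s\,n^{-2/3}$.

**Statistical models.** We consider sums of $s$ functions of $d$ covariates each, with Hölder smoothness $\alpha$. Main effects have $d=1$ and pairwise interactions have $d=2$. The noise is Gaussian, and the loss is the average squared error at the design points.

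**Contributions.** Theorem 2.1 gives the minimax risk under the worst design for all $\alpha$ and $d$, all interaction patterns, and all radii above the noise level $\sigma/\sqrt n$. If $2\alpha>d$, the rates of the individual components add. If $2\alpha<d$, the design can cost a power of $s$. If $2\alpha=d$, it can cost exactly a factor of order $\sqrt{\log s}$ for even $d$ and $\log s$ for odd $d$. Lipschitz pairwise interactions lie on this boundary.

Theorem 2.2 exhibits a least favourable design. Corollary 2.3 allows the selected components to be unknown. Theorem 2.4 strengthens the oracle inequality of Ibrahim et al. to unbounded sparsity and leading constant one.

**Related work.** Rates for a fixed number of components go back to Stone (1985, 1994). Raskutti, Wainwright and Yu (2012) obtain rates linear in $s$ for independent covariates. Yang and Tokdar (2015) do so for multivariate Hölder components under conditions on the design density, and Tan and Zhang (2019) under compatibility conditions. Growing numbers of main effects in random designs are also studied by Sadhanala and Tibshirani (2019) and Ferrere, Gamboa and Loubes (2026).

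For sums of kernels, the information gain is subadditive on every design (Krause and Ong, 2011). This anticipates the smooth regime of our upper bound in the Hilbert space case. We know of no earlier determination of the worst-design risk across smoothness levels, or of the logarithmic factors at the boundary.

Our proofs use several known ideas:

- The stopped multiscale construction comes from the matching theorem of Ajtai, Komlós and Tusnády (1984).
- The Fourier bound follows the proof of that theorem by Bobkov and Ledoux (2021).
- Bourgain, Lindenstrauss and Milman (1988) showed that sums of randomly transformed copies of a convex body become round. We use this principle with sign changes.
- The midpoint comparison in Theorem 2.4 is the device behind the star algorithm (Audibert, 2007; Liang, Rakhlin and Sridharan, 2015).

A logarithmic loss at the critical entropy exponent is also known for convex hulls (Gao, 2001).

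**Organization.** Section 2 presents the models and results, and Section 3 concludes. All proofs are in the supplementary material.

## 2. Statistical Models and Theory

### 2.1 Smooth additive models with interactions

A design $\mathbf X$ is a list of points $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^p$. We observe

$$
y_i=f^*(\mathbf x_i)+\epsilon_i,\qquad \epsilon_i\ \text{independent }N(0,\sigma^2).
$$

We identify a function with its vector of values on the design. We write $\langle f,g\rangle_n=n^{-1}\sum_i f(\mathbf x_i)g(\mathbf x_i)$, let $\|\cdot\|_n$ be the associated norm, and put $v=\sigma^2/n$.

For $\alpha>0$ and $m=\lceil\alpha\rceil-1$, the Hölder norm of $g:[0,1]^d\to\mathbb R$ is

$$
\|g\|_{C^\alpha}=\max_{|k|\le m}\|\partial^kg\|_\infty+\max_{|k|=m}\sup_{x\ne x'}\frac{|\partial^kg(x)-\partial^kg(x')|}{|x-x'|^{\alpha-m}}.
$$

In particular, $\alpha=1$ corresponds to bounded Lipschitz functions.

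Fix distinct $d$-element sets $S_1,\dots,S_s\subseteq[p]$, which may overlap, and radii

$$
L_1\ge\dots\ge L_s\ge\sqrt v. \tag{1}
$$

The model and its minimax risk on the design $\mathbf X$ are

$$
\mathcal F=\Big\{\sum_{j=1}^s f_j(\mathbf x_{S_j}):\|f_j\|_{C^\alpha}\le L_j\Big\},\qquad
\mathcal M(\mathcal F,\mathbf X)=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_n^2 .
$$

The infimum is over all estimators of the vector of fitted values. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $d$.

### 2.2 Rates under the least favourable design

Let $\kappa=d/(2\alpha+d)$, and define

$$
\gamma=\begin{cases}0,&2\alpha\ne d,\\ 1/2,&2\alpha=d\text{ is even},\\ 1,&2\alpha=d\text{ is odd},\end{cases}
\qquad
R=v^{1-\kappa}\sum_{j=1}^sL_j^{2\kappa},\qquad A=\sum_{j=1}^sL_j\log^\gamma(ej).
$$

The quantity $R$ is the sum of the classical rates for estimating each component alone.

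**Theorem 2.1.** *For any distinct $d$-element sets $S_1,\dots,S_s$ and radii satisfying (1),*

$$
\sup_{\mathbf X}\mathcal M(\mathcal F,\mathbf X)\asymp\min\big\{\sigma^2,\ R+v^{1-\kappa}A^{2\kappa}\big\}.
$$

With equal radii, and before truncation at $\sigma^2$, the rate exceeds $R$ by the following factor.

| Regime | Factor | Example |
|---|---|---|
| $2\alpha>d$ | $1$ | pairwise interactions with two bounded derivatives |
| $2\alpha=d$ even | $\sqrt{\log(es)}$ | Lipschitz pairwise interactions |
| $2\alpha=d$ odd | $\log(es)$ | $\tfrac12$-Hölder main effects |
| $2\alpha<d$ | $s^{(d-2\alpha)/(d+2\alpha)}$ | Lipschitz three-way interactions |

For components with two bounded derivatives, the factor is therefore bounded exactly when $d\le3$.

At the boundary $2\alpha=d$, neither of the two obvious extreme designs is least favourable. If the centred components are mutually orthogonal, the problem splits and the risk is $O(\sqrt v\sum_jL_j)$. If all components act on identical covariates, $\mathcal F$ reduces to one ball of radius $\sum_jL_j$. The case $s=1$ of the theorem then gives the same bound. The worst design instead has risk of order $\sqrt v\sum_jL_j\log^\gamma(ej)$.

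### 2.3 Replicated uniform designs

For $1\le N\le n$, draw $N$ independent uniform points in $[0,1]^p$, which we call *sites*. Form the design $\mathbf X_N$ of size $n$ by repeating each site $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times. Such replication arises when respondents share the covariates of their area.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*

$$
\mathbb E\,\mathcal M(\mathcal F,\mathbf X_N)\gtrsim\min\big\{vN,\ R+A^2N^{-2\alpha/d}\big\}. \tag{2}
$$

*If $S_1,\dots,S_s$ are pairwise disjoint, the reverse inequality also holds.*

For $s$ Lipschitz interactions on disjoint pairs, with $\sigma=L_j=1$, this gives

$$
\mathbb E\,\mathcal M(\mathcal F,\mathbf X_N)\asymp\min\Big\{\frac Nn,\ \frac s{\sqrt n}+\frac{s^2\log(es)}N\Big\}.
$$

Suppose that $s\log(es)\le\sqrt n$. As $N$ grows, the rate rises to its worst-design value at $N\asymp s\sqrt{n\log(es)}$. It then falls back to $s/\sqrt n$, its order for an unreplicated sample.

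The logarithm also matters without replication. For $N=n$, the risk tends to zero if and only if $s^2\log(es)=o(n)$. Here the supremum over $f^*$ is taken after the design is drawn, so there is no conflict with the random-design results cited above.

The mechanism is as follows. A Lipschitz function can use $q$ dyadic scales to achieve an inner product of order $\sqrt{q/N}$ with random signs at $N$ sites. This does not make a single component harder to estimate, because the coarse scales give the function a much larger norm. In a sum of $s$ components, however, the parts aligned with the signs grow like $s$, while the remaining parts grow like $\sqrt s$. About $\log s$ scales then become usable.

### 2.4 Parsimonious models and strong hierarchy

Let $\mathcal F_s^\alpha$ consist of sums of at most $s$ main effects and pairwise interactions, chosen freely from the $p$ covariates, each with Hölder norm at most one. Let $r_\alpha(s,n)$ denote the three-case rate displayed in the abstract. A set of components is *strongly hierarchical* if it contains both main effects of each of its interactions. Components in the set are allowed to vanish.

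**Corollary 2.3.** *Suppose that $\sigma=1$, $p\ge4$, $s\le\sqrt p$ and $s\log p\le n$. Then*

$$
\sup_{\mathbf X}\mathcal M(\mathcal F_s^\alpha,\mathbf X)\asymp\min\Big\{1,\ r_\alpha(s,n)+\frac{s\log p}n\Big\}.
$$

*For $s\ge3$, the same holds if the set of components must be strongly hierarchical.*

We now turn to the estimator of Ibrahim et al. A candidate $f$ is a collection of main effects and pairwise interactions in the $L_2$-Sobolev spaces of order two. Let $G(f)$ count its nonzero components, and let $\Omega(f)$ be the sum of their integrated squared second derivatives. With no restriction on $G(f)$, let

$$
\hat f\in\operatorname*{argmin}_f\ \|\mathbf y-f\|_n^2+\lambda\Omega(f)+\mu G(f).
$$

**Theorem 2.4.** *There is a universal constant $C$ with the following property. Let $p\ge2$, $\lambda>0$ and $\mu\ge Cv(\lambda^{-1/2}+\log p)$. For every design, every $f^*$ and every $x\ge0$, with probability at least $1-e^{-x}/p$,*

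$$
\|\hat f-f^*\|_n^2+\lambda\Omega(\hat f)+\frac\mu4G(\hat f)\le\inf_f\Big[\|f-f^*\|_n^2+\lambda\Omega(f)+2\mu G(f)\Big]+16vx.
$$

Take $\sigma=1$, $\lambda=n^{-2/3}$ and the smallest permitted $\mu$. These choices do not depend on $s$. If $G(f^*)\le s$ and $\Omega(f^*)\lesssim s$, integrating the tail bound gives

$$
\mathbb E\|\hat f-f^*\|_n^2\lesssim s\Big(n^{-2/3}+\frac{\log p}n\Big).
$$

Every member of $\mathcal F_s^2$ satisfies these conditions. By Corollary 2.3, no estimator has a better design-free rate when $p\ge4$, $s\le\sqrt p$ and the right side is at most one.

## 3. Conclusions

For pairwise interactions smoother than Lipschitz, dropping all design assumptions costs only a constant factor over the sum of the component rates, however many components there are. This fails at Lipschitz smoothness and below, by the factors in Theorem 2.1.

Our results concern in-sample error and do not identify exact constants. The estimators used for Theorems 2.1 and 2.2 know the smoothness, radii and noise level. Theorem 2.4 concerns a global minimizer and does not address its computation.

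---

# Supplementary Material

## S1. Notation

For a design with $N$ sites, replicated as in Section 2.3, let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ denote averages over the sites. Then

$$
\tfrac12\|h\|_N^2\le\|h\|_n^2\le2\|h\|_N^2. \tag{S1}
$$

Write $\chi_\nu(x)=\exp(\mathrm i\pi\nu\cdot x)$ for $\nu\in\mathbb Z^d$. A trigonometric polynomial of degree $k$ is a linear combination of the $\chi_\nu$ with $|\nu|_\infty\le k$.

Let $\mathcal D_l$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-l}$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $0\le\psi\le1$. Let $\psi_Q$ be its copy translated and dilated to the cube $Q$. If all $|c_Q|\le1$, then

$$
F_l=2^{-l\alpha}\sum_{Q\in\mathcal D_l}c_Q\psi_Q
\quad\text{satisfies}\quad
\|\nabla^kF_l\|_\infty\lesssim2^{l(k-\alpha)}\quad(0\le k\le m+2). \tag{S2}
$$

In particular, $\|F_l\|_{C^\alpha}\lesssim1$.

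For smooth $g$ with compact support in $(0,1)^d$, define its odd reflection by

$$
\tilde g(x)=g(|2x_1-1|,\dots,|2x_d-1|)\prod_{k=1}^d\operatorname{sign}(2x_k-1).
$$

This is a signed sum of $2^d$ rescaled copies of $g$, so $\|\tilde g\|_{C^\alpha}\lesssim\|g\|_{C^\alpha}$.

## S2. Preliminaries and supplementary results

We use two standard concentration inequalities (Boucheron, Lugosi and Massart, 2013).

- *Gaussian isoperimetry.* A standard Gaussian vector lies within distance $\sqrt{2x}$ of any set of probability at least $1/2$, with probability at least $1-e^{-x}$.
- *Bounded differences.* Suppose a function of independent variables changes by at most $c_i$ when its $i$th argument changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$.

If $P$ is the orthogonal projection onto a subspace $W\subseteq\mathbb R^n$ and $P^\perp=I-P$, then

$$
2\langle\epsilon,h\rangle_n-\tfrac18\|h\|_n^2\le8\|P\epsilon\|_n^2+2\langle P^\perp\epsilon,h\rangle_n. \tag{S3}
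$$

We have $\mathbb E\|P\epsilon\|_n^2=v\dim W$. Since $|\chi_\nu|=1$, we also have $\mathbb E|\langle P^\perp\epsilon,\chi_\nu\rangle_n|^2\le v$ on every design.

The following lemmas are proved in Sections S7–S10.

**Lemma S1.** *For $k=1,2,4,\dots$ there are linear maps $V_k$ into the real trigonometric polynomials of degree $2k$ such that $\|g-V_kg\|_\infty\lesssim k^{-\alpha}\|g\|_{C^\alpha}$. Let $a\le b$ be powers of two, and let $Z$ be a random linear functional with $\mathbb E|Z(\chi_\nu)|^2\le1$ for all $\nu$. Then*

$$
\mathbb E\sup_{\|g\|_{C^\alpha}\le1}|Z(V_bg-V_ag)|\lesssim\Phi(a,b):=
\begin{cases}a^{d/2-\alpha},&2\alpha>d,\\ \log^\gamma(eb/a),&2\alpha=d,\\ b^{d/2-\alpha},&2\alpha<d.\end{cases}
$$

**Lemma S2.** *For a nonempty set $H$ of candidates and a penalty $\pi\ge0$, let*

$$
\Psi_t(\xi)=\sup_{h\in H}\big[2\langle\xi,h\rangle_n-t\|h\|_n^2-\pi(h)\big]_+ .
$$

*With probability at least $1-e^{-x}$, we have $\Psi_{1/4}(\epsilon)\le2\,\mathbb E\Psi_{1/8}(\epsilon)+16vx$.*

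**Lemma S3.** *Let $\mathbf X$ be a random or fixed design with $N$ sites satisfying (S1). Let $\omega$ be uniform on $\{\pm1\}^M$ and independent of $\mathbf X$. Suppose the regression function $f=f_{\mathbf X,\omega}$ always belongs to a bounded class $\mathcal F$. Write $\bar f$ and $\bar\omega$ for conditional expectations given $(\mathbf X,\mathbf y)$. Then*

$$
\mathbb E\,\mathcal M(\mathcal F,\mathbf X)\ge\tfrac12\mathbb E\|f-\bar f\|_N^2,
\qquad
\sum_{k=1}^M\mathbb E\bar\omega_k^2\le\frac2v\,\mathbb E\|f\|_N^2 .
$$

**Lemma S4.** *Let $z_1,\dots,z_N$ be uniform on $[0,1]^d$ and let $\eta_1,\dots,\eta_N$ be uniform signs, all independent. Let $q\ge0$ be an integer with $2^{qd}\le N$, where $q=0$ unless $2\alpha=d$. Put $w=(q+1)^\gamma N^{-\alpha/d}$. There is a smooth function $g$, depending on $(z,\eta)$ and compactly supported in $(0,1)^d$, such that*

$$
\|g\|_{C^\alpha}\lesssim1,\qquad \|g\|_\infty\lesssim2^{q\alpha}N^{-\alpha/d}.
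$$

*Moreover, $m_i=\mathbb E[\eta_ig(z_i)\mid z]$ satisfies $\mathbb Em_i\gtrsim w$ and $\mathbb Em_i^2\lesssim w^2$ for every $i$.*

## S3. Proof of Theorem 2.1

In this section and the next, we divide the responses and radii by $\sqrt v$. Thus $v=1$, $\sigma^2=n$, $L_j\ge1$ and $R=\sum_jL_j^{2\kappa}\ge s$. We will use the implication

$$
a^d\asymp L^{2\kappa}\quad\Longrightarrow\quad La^{d/2-\alpha}\asymp L^2a^{-2\alpha}\asymp a^d. \tag{S4}
$$

**Upper bound.** The estimator $\mathbf y$ has risk $\sigma^2$. For the other term we prove a more general statement. Suppose the list $(S_1,\dots,S_s)$ is only known to be one of $K$ lists, in which sets may repeat. We show that on every design some estimator satisfies

$$
\mathbb E\|\hat f-f^*\|_n^2\lesssim R+A^{2\kappa}+\log K. \tag{S5}
$$

Fix powers of two $a_j\le b$. For each list $S$, let

$$
T_S=\Big\{\sum_j(V_bf_j)(\mathbf x_{S_j}):\|f_j\|_{C^\alpha}\le L_j\Big\}.
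$$

Let $\hat f$ be a least squares fit over the closure of $\bigcup_ST_S$. Put $f^\circ=\sum_jV_bf_j^*$ and $h=\hat f-f^\circ$. Then

$$
\|\hat f-f^*\|_n^2\le\|f^\circ-f^*\|_n^2+2\langle\epsilon,h\rangle_n,
\qquad
\|h\|_n^2\le2\|\hat f-f^*\|_n^2+2\|f^\circ-f^*\|_n^2 .
$$

Let $\Psi^S_t$ be the functional of Lemma S2 with $H=T_S-f^\circ$ and $\pi=0$. The two inequalities give

$$
\|\hat f-f^*\|_n^2\le3\|f^\circ-f^*\|_n^2+2\max_S\Psi^S_{1/4}(\epsilon).
$$

Fix $S$. Let $W$ be spanned by the trigonometric polynomials of degree $2a_j$ in the $j$th set of covariates, for all $j$, for both $S$ and the true list. Then $\dim W\lesssim\sum_ja_j^d$. Modulo $W$, an element of $T_S-f^\circ$ is a sum of two terms $(V_b-V_{a_j})g$ for each $j$, with $\|g\|_{C^\alpha}\le L_j$. By (S3) and Lemma S1,

$$
\mathbb E\Psi^S_{1/8}(\epsilon)\lesssim\sum_ja_j^d+\sum_jL_j\Phi(a_j,b).
$$

Lemma S2, a union bound and integration of the tail now yield

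$$
\mathbb E\|\hat f-f^*\|_n^2\lesssim\Big(\sum_jL_j\Big)^2b^{-2\alpha}+\sum_ja_j^d+\sum_jL_j\Phi(a_j,b)+\log K. \tag{S6}
$$

If $2\alpha>d$, take $a_j^d\asymp L_j^{2\kappa}$, and take $b\ge\max_ja_j$ so large that the first term is at most one. By (S4), the next two terms are $O(R)$.

If $2\alpha\le d$, take $b^d\asymp A^{2\kappa}$, and let $a_j$ be the largest power of two not exceeding $\max(1,b/j^2)$. The first term of (S6) is $O(b^d)$ by (S4), and the second is $O(s+b^d)$. When $2\alpha<d$, the third term equals $Ab^{d/2-\alpha}\asymp b^d$. When $2\alpha=d$, we use $b/a_j\le2j^2$ to bound it by $O(A)=O(A^{2\kappa})$. This proves (S5).

**Lower bound.** We apply (2), whose proof below does not use Theorem 2.1. Take $N=\min\{n,\lceil R+A^{2\kappa}\rceil\}$. Then $R\ge N/4$ or $A^{2\kappa}\ge N/4$. In the second case $A^2N^{-2\alpha/d}\gtrsim N$, because $1/\kappa=1+2\alpha/d$. In both cases (2) gives $\mathbb E\mathcal M(\mathcal F,\mathbf X_N)\gtrsim N$, so some design has minimax risk $\gtrsim N$. ∎

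## S4. Proof of Theorem 2.2

Denote the sites by $X_1,\dots,X_N$, and put

$$
z_{ik}=|2X_{ik}-1|,\qquad \zeta_{ik}=\operatorname{sign}(2X_{ik}-1).
$$

The $z_{ik}$ are uniform on $[0,1]$, the $\zeta_{ik}$ are uniform signs, and all are independent. Steps 1 and 2 together prove (2).

**Step 1: a lower bound of order $\min(N,R)$.** Let $l_j$ be the largest integer with $2^{l_jd}\le L_j^{2\kappa}$. Consider the functions

$$
2^{l_jd/2}\,\tilde\psi_Q(\mathbf x_{S_j})/\|\psi\|_{L_2},\qquad j\le s,\quad Q\in\mathcal D_{l_j}.
$$

List them as $\phi_1,\dots,\phi_M$, where $M\asymp R$. They are orthonormal under the uniform distribution. Indeed, those with the same $j$ have disjoint supports. For $j\ne j'$, the product is odd about $1/2$ in any coordinate of $S_j\setminus S_{j'}$. Also, $\sum_k\phi_k^2\lesssim M$ pointwise.

Consequently, the Gram matrix $\Sigma=(\langle\phi_k,\phi_{k'}\rangle_N)$ satisfies

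$$
\mathbb E\|\Sigma\|_F^2\le M+\frac1N\mathbb E\Big(\sum_k\phi_k(X_1)^2\Big)^2\lesssim M(1+M/N).
$$

Let $f=\tau\sum_k\omega_k\phi_k$, where $\tau^2=c\min(1,N/M)$. By (S2), its $j$th component has Hölder norm $O(\tau2^{l_j(d/2+\alpha)})=O(\tau L_j)$. Hence $f\in\mathcal F$ for small $c$. We have $\mathbb E\|f\|_N^2=\tau^2M$.

Put $B=\mathbb E[\bar\omega\bar\omega^\top\mid\mathbf X]$. Since $0\preceq B\preceq I$, Lemma S3 gives $\mathbb E\|B\|_F^2\le\mathbb E\operatorname{tr}B\le2\tau^2M$. By Cauchy–Schwarz,

$$
\mathbb E\|\bar f\|_N^2=\tau^2\,\mathbb E\operatorname{tr}(\Sigma B)\lesssim\tau^2M\cdot\tau\sqrt{1+M/N}.
$$

For small $c$, it follows that $\mathbb E\|\bar f\|_N^2\le\tau^2M/2$. Therefore

$$
\mathbb E\|f-\bar f\|_N^2=\mathbb E\|f\|_N^2-\mathbb E\|\bar f\|_N^2\ge\tau^2M/2\asymp\min(N,R),
$$

and Lemma S3 completes the step.

**Step 2: a lower bound of order $\min(N,A_N^2)$, where $A_N=AN^{-\alpha/d}$.** We may assume $N\ge s$, since otherwise $N<R$ and Step 1 suffices. Set $q_j=\lfloor(\log_2j)/d\rfloor$ if $2\alpha=d$, and $q_j=0$ otherwise. Then

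$$
2^{q_jd}\le N,\qquad 2^{2q_j\alpha}\le j,\qquad (q_j+1)^\gamma\asymp\log^\gamma(ej).
$$

Let $\omega$ be uniform on $\{\pm1\}^N$ and independent of the sites. Define

$$
z^{(j)}_i=(z_{ik})_{k\in S_j},\qquad \eta^{(j)}_i=\omega_i\prod_{k\in S_j}\zeta_{ik}.
$$

The vectors $\eta^{(1)},\dots,\eta^{(s)}$ are uniform and independent of $z$. They are pairwise independent because the sets $S_j$ are distinct.

Apply Lemma S4 to $(z^{(j)},\eta^{(j)})$ with $q=q_j$, obtaining $g_j$ and $m_i^{(j)}$. For small $c$, the function

$$
f(\mathbf x)=c\sum_jL_j\tilde g_j(\mathbf x_{S_j})
$$

belongs to $\mathcal F$. By the definition of the reflection,

$$
\omega_if(X_i)=c\sum_jL_j\,\eta_i^{(j)}g_j(z_i^{(j)}). \tag{S7}
$$

Taking expectations gives $\mathbb E\langle f,\omega\rangle_N\ge c_0A_N$ for some $c_0>0$.

Given $z$, the summands in (S7) are pairwise independent. Separating the conditional mean from the conditional variance, and using Minkowski's inequality, we obtain

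$$
\mathbb Ef(X_i)^2\lesssim\mathbb E\Big(\sum_jL_jm_i^{(j)}\Big)^2+\sum_jL_j^2\,\mathbb E\|g_j\|_\infty^2
\lesssim A_N^2+N^{-2\alpha/d}\sum_jjL_j^2 .
$$

The radii are decreasing, so $jL_j\le\sum_kL_k$ and hence $\sum_jjL_j^2\le A^2$. Thus $\mathbb E\|f\|_N^2\le C_0A_N^2$ for some constant $C_0$.

Now use $tf\in\mathcal F$ as the regression function, where

$$
tA_N=\min\big\{A_N,\ c_0\sqrt N/(4C_0)\big\}.
$$

Lemma S3 gives $\mathbb E\|\bar\omega\|_N^2\le2C_0t^2A_N^2/N$. The vector $\omega-\bar\omega$ has conditional mean zero given the data, so

$$
\mathbb E\langle tf-t\bar f,\omega-\bar\omega\rangle_N
=t\,\mathbb E\langle f,\omega-\bar\omega\rangle_N
\ge tA_N\Big(c_0-\frac{\sqrt2\,C_0tA_N}{\sqrt N}\Big)\ge\frac{c_0tA_N}2 .
$$

Since $\mathbb E\|\omega-\bar\omega\|_N^2\le1$, Cauchy–Schwarz gives $\mathbb E\|tf-t\bar f\|_N^2\gtrsim\min(N,A_N^2)$. Lemma S3 completes the step.

**Step 3: the upper bound for disjoint sets.** Averaging the responses at each site has risk $N$. If $2\alpha>d$, then $A^{2\kappa}\le R$ and (S5) gives the remaining bound. We may therefore assume $2\alpha\le d$ and $N\ge R$.

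Let $a_j$ and $b$ be the largest powers of two with $a_j^d\le L_j^{2\kappa}$ and $b^d\le N$. Then $a_j\le b$. Project $\mathbf y$ onto the space $W$ spanned by the trigonometric polynomials of degree $2a_j$ in $\mathbf x_{S_j}$, for $j\le s$. This space contains the constants, and the variance of the estimator is $\dim W\lesssim R$.

By (S1) and Lemma S1, the squared bias is at most a constant times $A_N^2+\Gamma^2$, uniformly over $\mathcal F$. Here

$$
\Gamma=\sup\Big\|\sum_j\Big(h_j(\mathbf x_{S_j})-\int h_j\Big)\Big\|_N,
$$

and the supremum is over $h_j=(V_b-V_{a_j})f_j$ with $\|f_j\|_{C^\alpha}\le L_j$.

For a fixed $u\in\mathbb R^N$ with $\|u\|_N=1$, put

$$
\Gamma(u)=\sum_j\sup_{h_j}\Big\langle u,\,h_j-\int h_j\Big\rangle_N .
$$

The sites are independent, so $Z(h)=\sqrt N\langle u,h-\int h\rangle_N$ satisfies the hypothesis of Lemma S1. Hence $\mathbb E\Gamma(u)\lesssim N^{-1/2}\sum_jL_j\Phi(a_j,b)$.

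The sets $S_j$ are disjoint, so the $Ns$ blocks $(X_i)_{S_j}$ are independent. Changing block $(i,j)$ changes $\Gamma(u)$ by $O(|u_i|L_ja_j^{-\alpha}/N)$. By (S4), the squares of these bounds sum to $O(R/N)$.

The unit sphere has a $1/2$-net with at most $5^N$ points, and $\Gamma$ is at most twice the maximum of $\Gamma(u)$ over this net. The bounded differences inequality and a union bound give

$$
\mathbb E\Gamma^2\lesssim R+\frac1N\Big(\sum_jL_j\Phi(a_j,b)\Big)^2 .
$$

If $2\alpha<d$, the last term is $O(A_N^2)$. If $2\alpha=d$, then $\Phi(a_j,b)\lesssim\log^\gamma(eN/L_j)$. We use the inequalities

$$
\log(eN/L_j)\le\log(ej^4)+\log_+\!\big(N/(j^4L_j)\big),\qquad (\log_+t)^\gamma\lesssim\sqrt t .
$$

They give

$$
\sum_jL_j\Phi(a_j,b)\lesssim A+\sum_j\frac{\sqrt{NL_j}}{j^2}\lesssim A+\sqrt{NR}.
$$

In both cases $\mathbb E\Gamma^2\lesssim R+A_N^2$. ∎

## S5. Proof of Corollary 2.3

A main effect can be regarded as a function of any pair containing its covariate. Thus (S5), with $d=2$ and $K\le p^{2s}$, gives the upper bound after undoing the rescaling.

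Theorem 2.1, applied to $s$ fixed pairs, gives a lower bound of order $\min\{1,r_\alpha(s,n)\}$. Under strong hierarchy we use $\lfloor s/3\rfloor$ pairs together with their main effects, which changes the rate by only a constant factor.

It remains to prove a lower bound of order $s\log(p)/n$. We use main effects only, so the construction is hierarchical. Let $k$ be the largest power of two not exceeding $s$, and let $q=\lfloor\frac12\log_2p\rfloor$. Let $H$ be a $k\times k$ Hadamard matrix.

Index $N=kq\le n$ sites by $(t,c)\in[k]\times[q]$. Index $k2^q\le p$ covariates by $(j,u)\in[k]\times\{\pm1\}^q$. At site $(t,c)$, set

$$
x_{(j,u)}=(1+H_{tj}u_c)/2,
$$

and set any remaining covariates to zero.

For a sign matrix $\omega\in\{\pm1\}^{k\times q}$ with rows $\omega_j$, let

$$
f=\tau\sqrt q\sum_{j=1}^k\big(2x_{(j,\omega_j)}-1\big),\qquad \tau^2=\frac1{16n}.
$$

Each component has Hölder norm at most $3\tau\sqrt q\le1$. On the sites, $f=\tau\sum_{j,c}\omega_{jc}\phi_{jc}$, where the vectors $\phi_{jc}(t,c')=\sqrt q\,H_{tj}\mathbb 1[c'=c]$ are orthonormal for $\langle\cdot,\cdot\rangle_N$. By Lemma S3,

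$$
\mathbb E\|f-\bar f\|_N^2=\tau^2\Big(kq-\sum_{j,c}\mathbb E\bar\omega_{jc}^2\Big)\ge\tau^2kq\,(1-2n\tau^2)\gtrsim\frac{s\log p}n .
$$

The first inequality of that lemma finishes the proof. ∎

## S6. Proof of Theorem 2.4

**The noise.** Fix a set of $k\ge1$ components. Let $\Psi_t$ be the functional of Lemma S2 for candidates supported on this set, with $\pi=\lambda\Omega/4$.

Regard each component $h_j$ as bivariate. We use the second-order Poincaré inequality and Sobolev extension (Stein, 1970, Chapter VI). They express $h_j$ as an affine function plus the restriction of a series $\sum_\nu c_\nu\chi_\nu$ with

$$
\sum_{\nu\in\mathbb Z^2}|\nu|^4|c_\nu|^2\lesssim\Omega(h_j).
$$

The series converges absolutely.

Let $a=\lceil\lambda^{-1/4}\rceil$. Let $W$ be spanned by the affine functions and the trigonometric polynomials of degree $a$ for these $k$ components. Then $\dim W\lesssim ka^2$. By Cauchy–Schwarz,

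$$
2\langle P^\perp\epsilon,h_j\rangle_n\le\frac\lambda4\Omega(h_j)+\frac{C'}\lambda\sum_{|\nu|_\infty>a}|\nu|^{-4}\,|\langle P^\perp\epsilon,\chi_\nu\rangle_n|^2,
$$

where $\chi_\nu$ is evaluated at the covariates of $h_j$. The last sum has expectation $O(va^{-2})$. By (S3),

$$
\mathbb E\Psi_{1/8}(\epsilon)\lesssim kv\,(a^2+a^{-2}/\lambda)\lesssim kv\,(1+\lambda^{-1/2}).
$$

There are at most $p^{2k}$ sets of size $k$. Apply Lemma S2 to each at level $x+4k\log p$. The total failure probability is at most $e^{-x}\sum_{k\ge1}p^{-2k}\le e^{-x}/p$.

Write $|h|_*^2=\|h\|_n^2+\lambda\Omega(h)$. If $C$ is large enough, then outside the failure event

$$
2\langle\epsilon,h\rangle_n-\tfrac14|h|_*^2\le\tfrac\mu4G(h)+16vx\qquad\text{for all }h. \tag{S8}
$$

**The comparison.** Let $\mathcal Q(f)=\|\mathbf y-f\|_n^2+\lambda\Omega(f)$. Fix a candidate $f$ and put $h=\hat f-f$. The midpoint of $\hat f$ and $f$ has at most $G(\hat f)+G(f)$ components, and

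$$
\mathcal Q\big(\tfrac12(\hat f+f)\big)=\tfrac12\mathcal Q(\hat f)+\tfrac12\mathcal Q(f)-\tfrac14|h|_*^2 .
$$

Comparing $\hat f$ with the midpoint, and then with $f$, gives

$$
\tfrac12\big[\mathcal Q(\hat f)-\mathcal Q(f)\big]+\tfrac14|h|_*^2\le\mu G(f),
$$

$$
\tfrac12\big[\mathcal Q(\hat f)-\mathcal Q(f)\big]+\tfrac\mu2G(\hat f)\le\tfrac\mu2G(f).
$$

Adding these inequalities and substituting $\mathbf y=f^*+\epsilon$, we obtain

$$
\|\hat f-f^*\|_n^2+\lambda\Omega(\hat f)+\tfrac\mu2G(\hat f)
\le\|f-f^*\|_n^2+\lambda\Omega(f)+\tfrac{3\mu}2G(f)+2\langle\epsilon,h\rangle_n-\tfrac14|h|_*^2 .
$$

The theorem follows from (S8) and $G(h)\le G(\hat f)+G(f)$. ∎

## S7. Proof of Lemma S1

Hölder functions on a cube have a bounded linear extension to $\mathbb R^d$ (Stein, 1970, Chapter VI). Multiplying by a cutoff and periodizing, we extend $g$ to a function of period two with comparable norm. Denote its Fourier coefficients by $g_\nu$.

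Take a smooth even function $0\le\varphi\le1$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Define

$$
V_kg=\sum_\nu\varphi(\nu/k)\,g_\nu\chi_\nu .
$$

This is convolution at scale $1/k$ with a Schwartz kernel that has integral one and vanishing higher moments. Taylor's formula gives the approximation bound on all of $\mathbb R^d$.

Let $\|g\|_{C^\alpha}\le1$. The polynomial $V_{2k}g-V_kg$ has $O(k^d)$ coefficients, and their Euclidean norm is $O(k^{-\alpha})$ by Parseval's identity. Cauchy–Schwarz gives

$$
\mathbb E\sup_g|Z(V_{2k}g-V_kg)|\lesssim k^{d/2-\alpha}.
$$

Summing over the powers of two in $[a,b)$ proves the lemma, except when $\alpha=d/2$ is an integer.

In that case the extension has bounded weak derivatives of order $d/2$, so $\sum_\nu|\nu|^d|g_\nu|^2\lesssim1$. The coefficients of $V_bg-V_ag$ are bounded in modulus by $|g_\nu|$, and they vanish unless $a<|\nu|_\infty\le2b$. By Cauchy–Schwarz, the expected supremum is at most a constant times

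$$
\Big(\sum_{a<|\nu|_\infty\le2b}|\nu|^{-d}\Big)^{1/2}\lesssim\sqrt{\log(eb/a)}.\qquad∎
$$

## S8. Proof of Lemma S2

The inequality $2\langle\xi-\xi',h\rangle_n\le\frac18\|h\|_n^2+8\|\xi-\xi'\|_n^2$ implies

$$
\Psi_{1/4}(\xi)\le\Psi_{1/8}(\xi')+8\|\xi-\xi'\|_n^2 .
$$

By Markov's inequality, the set $\{\xi':\Psi_{1/8}(\xi')\le2\,\mathbb E\Psi_{1/8}(\epsilon)\}$ has probability at least $1/2$ under the law of $\epsilon$. By Gaussian isoperimetry, the squared $\|\cdot\|_n$-distance from $\epsilon$ to this set is at most $2vx$ with probability at least $1-e^{-x}$. ∎

## S9. Proof of Lemma S3

For each design, the minimax risk is at least the Bayes risk, which is attained by $\bar f$. Together with (S1), this proves the first inequality.

For the second, let $I$ denote mutual information. Pinsker's inequality and the independence of the signs give

$$
\tfrac12\sum_k\mathbb E\bar\omega_k^2\le\sum_kI(\omega_k;\mathbf X,\mathbf y)\le I(\omega;\mathbf X,\mathbf y)=I(\omega;\mathbf y\mid\mathbf X).
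$$

The last quantity is at most the expected Kullback–Leibler divergence of $N(f,\sigma^2I)$ from $N(0,\sigma^2I)$. This equals $\mathbb E\|f\|_n^2/(2v)$, which is at most $\mathbb E\|f\|_N^2/v$ by (S1). ∎

## S10. Proof of Lemma S4

Let $J$ be the largest integer with $2^{Jd}\le N$, and let $\Lambda=\{J-q,\dots,J\}$. For a dyadic cube $Q$, define

$$
N_Q=\#\{i:z_i\in Q\},\qquad T_Q=\sum_{i:z_i\in Q}\eta_i,\qquad c_Q=\operatorname{sign}(T_Q),
$$

with $\operatorname{sign}(0)=0$. Let $F_l$ be given by (S2) with these coefficients.

We will declare some cubes *active* and set

$$
g_0=\sum_{l\in\Lambda}2^{-l\alpha}\sum_{Q\in\mathcal D_l}I_Q\,c_Q\psi_Q,\qquad I_Q=\mathbb 1[Q\text{ is active}].
$$

The choice will have three properties:

- **(a)** At most $2^{ld}/16$ cubes of $\mathcal D_l$ are inactive.
- **(b)** $I_Q$ is a function of the sums $T_{Q'}$ over dyadic cubes $Q'\supsetneq Q$.
- **(c)** $\|g_0\|_{C^\alpha}\lesssim(q+1)^{1-\gamma}$.

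For any choice, (S2) shows that the derivatives of $g_0$ of order at most $m$ are bounded by a constant. It also gives $\|g_0\|_\infty\lesssim2^{q\alpha}N^{-\alpha/d}$.

**The case where $q=0$ or $\alpha$ is not an integer.** Let every cube be active, so that (a) and (b) are immediate. For $q=0$, (c) follows from (S2). Otherwise $\gamma=1$ and $\beta=\alpha-m\in(0,1)$. Then (c) follows from

$$
|\nabla^mg_0(x)-\nabla^mg_0(x')|\lesssim\sum_{l\ge0}\min\big\{2^{-l\beta},\,2^{l(1-\beta)}|x-x'|\big\}\lesssim|x-x'|^\beta .
$$

**The case where $q\ge1$ and $\alpha=d/2$ is an integer.** Put $U_l=\nabla^\alpha F_l$ and $U=\sum_{l\in\Lambda}U_l$. Each $U_l$ is bounded by a constant and has mean zero on every cube of $\mathcal D_l$. For $l<l'$, it oscillates by $O(2^{l-l'})$ on each cube of $\mathcal D_{l'}$. Hence $|\int U_l\cdot U_{l'}|\lesssim2^{-|l-l'|}$, and so

$$
\int|U|^2\le C_1(q+1)
$$

for a constant $C_1$ that does not depend on the coefficients.

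Call a dyadic cube *bad* if the average of $U$ over it has norm greater than $4\sqrt{C_1(q+1)}$. Declare $Q$ active if no dyadic cube containing $Q$, including $Q$ itself, is bad.

The maximal bad cubes are disjoint. By Jensen's inequality their total volume is at most $1/16$, which proves (a).

The average of $U$ over a cube $Q\in\mathcal D_l$ receives no contribution from levels $l'\ge l$. It therefore depends only on the coefficients of the strict ancestors of $Q$. This proves (b).

For (c), fix a point $x$. If no active cube with level in $\Lambda$ contains $x$, then $\nabla^\alpha g_0(x)=0$. Otherwise let $Q\in\mathcal D_l$ be the smallest such cube. All its ancestors are active, so

$$
\nabla^\alpha g_0(x)=\sum_{l'\in\Lambda,\ l'\le l}U_{l'}(x).
$$

This differs from the average of $U$ over $Q$ by $O\big(1+\sum_{l'<l}2^{l'-l}\big)=O(1)$. Since $Q$ is not bad, $|\nabla^\alpha g_0(x)|\lesssim\sqrt{q+1}$. This proves (c).

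**Correlation with the signs.** Put $m_i^0=\mathbb E[\eta_ig_0(z_i)\mid z]$ and

$$
w_0=N^{-1/2}\sum_{l\in\Lambda}2^{l(d/2-\alpha)}\asymp(q+1)N^{-\alpha/d}.
$$

By (b), the product $I_Qc_Q$ is unchanged when the signs of the points in $Q$ are permuted. For $z_i\in Q$, it follows that

$$
\mathbb E[\eta_iI_Qc_Q\mid z]=\frac{\mathbb E[\,I_Q|T_Q|\mid z\,]}{N_Q}\in\big[0,\,N_Q^{-1/2}\big].
$$

For the cube $Q\in\mathcal D_l$ containing $z_i$, the count $N_Q-1$ is binomial with parameters $N-1$ and $2^{-ld}$. Hence $\mathbb EN_Q^{-1}\le2^{ld}/N$. Minkowski's inequality over the levels gives $\mathbb E(m_i^0)^2\le w_0^2$.

For the lower bound, fix $l\in\Lambda$. Condition on $\eta$ and on which cube of $\mathcal D_l$ contains each point. This determines $I_Qc_Q$ for all $Q\in\mathcal D_l$, and it leaves each point uniform in its cube. Summing over the levels, we get

$$
\sum_{i=1}^N\mathbb Em_i^0=\Big(\int\psi\Big)\sum_{l\in\Lambda}2^{-l\alpha}\sum_{Q\in\mathcal D_l}\mathbb E\big[I_Q|T_Q|\big].
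$$

We have $\mathbb ET_Q^2=N2^{-ld}\ge1$ and $\mathbb ET_Q^4\le4(N2^{-ld})^2$. By Hölder's inequality, $\mathbb E|T_Q|\ge\frac12\sqrt{N2^{-ld}}$. On the other hand, (a) and Cauchy–Schwarz give

$$
\sum_{Q\in\mathcal D_l}\mathbb E\big[(1-I_Q)|T_Q|\big]\le\Big(\frac{2^{ld}}{16}\Big)^{1/2}\Big(\sum_{Q\in\mathcal D_l}\mathbb ET_Q^2\Big)^{1/2}=\tfrac14\sqrt{N2^{ld}} .
$$

Therefore $\sum_{Q\in\mathcal D_l}\mathbb E[I_Q|T_Q|]\ge\frac14\sqrt{N2^{ld}}$. The numbers $\mathbb Em_i^0$ are equal by exchangeability, so each is at least $\frac14w_0\int\psi$.

The function $g=(q+1)^{\gamma-1}g_0$ has all the stated properties. ∎
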